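\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A maximum principle for implicit control systems without the weak basic constraint qualification, with applications to differential algebraic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract.} We prove necessary optimality conditions for nonsmooth, nonconvex implicit control systems whose velocity set need not be pseudo-Lipschitz in the state. The weak basic constraint qualification of Li and Ye requires a certain cone to be trivial. We only require the cone of horizontal normals to the constraint set to be pointed, and only along the optimal process. The adjoint function then has bounded variation and satisfies the partially convexified Euler inclusion with a measure term. The Weierstrass condition holds at all regular velocities, and at all other velocities included in the pointedness assumption. If the problem is calm under uniformly small perturbations, the same conditions hold in normal form without pointedness. Pointedness is shown to be equivalent to Lipschitz stability of trajectories on short intervals, and the conditions can fail when the cone is a line. For bounded optimal controls and velocities, the results apply to semi-explicit differential algebraic equations of any index under an interiority condition. After a finite reduction they also apply to every system with a convex constraint set, with no constraint qualification.

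\medskip\noindent{\bf Key Words.} Necessary optimality conditions, Implicit control systems, Nonregular mixed constraints, Differential algebraic equations, Calmness

\medskip\noindent{\bf AMS subject classification:} 49K15, 49K21, 49J53

\section{Introduction}

Many models tie the state, the control and the velocity together by relations that cannot be solved for the velocity. On a fixed interval $[t_0,t_1]$ they lead to the problem
\begin{eqnarray*}
(P_{ICS})\qquad\min && J(x,u):=\int_{t_0}^{t_1}F(x(t),u(t),\dot x(t))\,dt+f(x(t_0),x(t_1))\\
s.t. && \varphi(x(t),u(t),\dot x(t))\in K_\varphi,\quad u(t)\in U\quad a.e.,\\
&& (x(t_0),x(t_1))\in S.
\end{eqnarray*}
Here $x$ is an arc, that is, an absolutely continuous function into $\R^n$, and $u$ is measurable. The functions $F,f,\varphi$ are locally Lipschitz and the sets $K_\varphi,U,S$ are closed. Differential algebraic equations (DAEs) correspond to $K_\varphi=\{0\}$.

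Let $R(\cdot)$ be measurable with $R(t)\ge\delta>0$. As in \cite{cp,ly}, an admissible pair $(x_*,u_*)$ is a local minimum of radius $R(\cdot)$ if, for some $\varepsilon>0$, it minimizes $J$ among the admissible pairs with
\begin{equation}\label{loc}
\|x-x_*\|_{W^{1,1}}\le\varepsilon,\qquad |(u(t),\dot x(t))-(u_*(t),\dot x_*(t))|\le R(t)\quad a.e.
\end{equation}

Necessary conditions for implicit systems were given by de Pinho and Vinter \cite{pv} for DAEs of index one, by Devdariani and Ledyaev \cite{dl}, and by Clarke and de Pinho \cite{cp}. Smooth DAEs of higher index are treated under rank assumptions in \cite{ge,km}. Li and Ye \cite{ly16,ly} weakened the hypothesis of \cite{cp} to the weak basic constraint qualification (WBCQ) together with the calmness of
\[
M_\varphi(\Theta):=\{(x,u,v):u\in U,\ \varphi(x,u,v)+\Theta\in K_\varphi\}.
\]
Put $Z:=M_\varphi(0)$, and call $\alpha$ a \emph{horizontal normal} if $(\alpha,0,0)$ is a limiting normal to $Z$. The hypotheses of Li and Ye imply that every horizontal normal is zero. Thus the set of admissible $(u,v)$ is pseudo-Lipschitz in $x$, and the system can be solved at all nearby states. The general theorems for nonconvex differential inclusions \cite{bbv,c05,i97,i19,m95,v} need the same property, except that some of them allow an additional pure state constraint. But the property already fails at the origin for
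\begin{equation}\label{intro}
\dot x=y,\qquad 0=x-y^2-u,\qquad u\ge0,
\end{equation}
whose velocity set is $[-\sqrt x,\sqrt x]$. It also fails for linear DAEs of higher index when a control that prescribes a state variable reaches its bound.

For smooth inequality constraints, this nonregular situation was studied by Dubovitskii and Milyutin \cite{dm}. They found that the adjoint function may jump, and that one obtains a family of maximum principles instead of a single one; see the survey \cite{dmi}. For recent work on weak, or local, maximum principles with smooth data see \cite{bc,bp,do,mo}. To our knowledge there is no corresponding theorem for a general closed constraint set.

In this paper we prove such a theorem. The cone of horizontal normals is only required to be \emph{pointed} along the optimal process, cluster points included. We obtain an adjoint function of bounded variation, the Euler inclusion with partial convexification, the limiting transversality condition and a Weierstrass condition (Theorems \ref{main} and \ref{ics}). No convexity or smoothness is assumed. One statement thus covers bounded slope problems, state constraints and nonregular mixed constraints. Theorem \ref{crit} explains the hypothesis. Horizontal normals vanish exactly when perturbations can be corrected at a linear rate with the initial point fixed. They form a pointed cone exactly when this can be done with the initial point free.

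A hidden equality constraint on the state produces a line of horizontal normals, and then our conclusions can be false (Example \ref{line}). We cover such systems in two cases: when the problem is calm under uniformly small perturbations, and, after a finite reduction, when $Z$ is convex. The second case includes linear DAEs of any index with arbitrary closed convex constraints. We make no claim about general nonlinear DAEs outside these hypotheses.

The proof starts from the decoupling method of nonsmooth control theory \cite{c05,i97,v}, which normally depends on Lipschitz continuity in two places. The first is Filippov's approximation theorem, which we replace by a one-sided version (Lemma \ref{fil}). The second is the truncation of the velocity set, which would now create false horizontal normals. We use instead a barrier whose position is itself optimized.

Section 2 collects background material. The main theorem is stated in Section 3 and proved in the Appendix. Sections 4 and 5 apply it to implicit systems and DAEs, and Section 6 examines its hypotheses.

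\section{Background in variational analysis}

We write $B(x,r)$ for an open ball, $\Sp$ for the unit sphere, $d(x,C)$ or $d_C(x)$ for the distance to $C$, and $\|\cdot\|_q$ for the $L^q$ norm. The limiting normal cone and the limiting subdifferential are $N_C$ and $\partial$, and $\partial^C=\co\partial$; see \cite{clsw,rw}. For closed sets and locally Lipschitz functions, $N_C$ and $\partial$ have closed graphs. Every element of $\partial d_C(x)$ is a normal to $C$ at a point nearest to $x$, and it is a unit vector if $x\notin C$ \cite[Example 8.53]{rw}.

A multifunction of $t$ is called measurable if its graph is Lebesgue$\times$Borel measurable. If its values are nonempty, it has a sequence of measurable selections which is dense in almost every value \cite[Theorem III.22]{cv}. We use this fact, the measurable projection theorem and \cite[Chapter 14]{rw} without further comment. A function $p$ of bounded variation is always normalized by $p(t)=p(t_0)+dp([t_0,t])$ for $t>t_0$, where $dp$ is a vector measure on $[t_0,t_1]$. It may jump at either end point.

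A cone $\cH$, convex or not, is \emph{pointed} if $\alpha_1+\dots+\alpha_l=0$ with $\alpha_i\in\cH$ implies that all $\alpha_i=0$. For a closed cone this means $0\notin\co(\cH\cap\Sp)$. Equivalently, there is a vector $d$ with $\ip{\alpha}{d}\le-2|\alpha|$ on $\cH$.

\begin{defn}
For $z=(x,u,v)\in Z$ let $\cA(z)$ be the cone of all $\alpha$ such that
\[
(\alpha,0,0)\in\partial\ip{\lambda}{\varphi}(z)+\{0\}\times N_U(u)\times\{0\}\quad\mbox{for some }\lambda\in N_{K_\varphi}(\varphi(z)).
\]
The WBCQ \cite{ly16} holds at $z$ if $\cA(z)=\{0\}$. We say that the \emph{pointed constraint qualification} (PCQ) holds on a set $C\subseteq Z$ if $\bigcup_{z\in C}\cA(z)$ is pointed.
\end{defn}

The map $M_\varphi$ is calm at $(0,\bar z)$ if $d_Z(z)\le\kappa\,d(\varphi(z),K_\varphi)$ for some $\kappa$ and all $z$ near $\bar z$ with $u\in U$. This holds if only $\lambda=0$ can give $\alpha=0$ in the definition of $\cA(\bar z)$, which is the condition NNAMCQ of \cite{ly}. The next estimate is well known; compare \cite{io}.

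\begin{proposition}\label{normal}
Let $M_\varphi$ be calm at $(0,\bar z)$ with constant $\kappa$. For $z\in Z$ near $\bar z$, every $\zeta\in N_Z(z)$ belongs to $\partial\ip{\lambda}{\varphi}(z)+\{0\}\times N_U(u)\times\{0\}$ for some $\lambda\in N_{K_\varphi}(\varphi(z))$ with $|\lambda|\le\kappa|\zeta|$.
\end{proposition}
\begin{proof}
A Fr\'echet normal $\zeta$ is a Fr\'echet subgradient of $|\zeta|d_Z$, hence of the sum of $\kappa|\zeta|\,d(\varphi(\cdot),K_\varphi)$ and the indicator of $\{u\in U\}$. Apply the sum and chain rules and pass to limits.
\end{proof}

\section{Optimal control problems with nonregular mixed constraints}

Consider the problem
\[
(P)\qquad\min\ f(x(t_0),x(t_1))\quad s.t.\quad (x(t),\dot x(t))\in G(t)\ \ a.e.,\quad (x(t_0),x(t_1))\in S,
\]
where $G$ is measurable with closed values in $\R^n\times\R^n$, $S$ is closed and $f$ is locally Lipschitz. Let $x_*$ be admissible and put $e_*:=(x_*(t_0),x_*(t_1))$. Let $\Omega$ be a measurable multifunction with open values such that $B(\dot x_*(t),\delta)\subseteq\Omega(t)$ a.e.\ for some $\delta>0$. Following \cite{bbv}, we call $x_*$ a \emph{local minimum relative to $\Omega$} if it is optimal among the admissible arcs that are $W^{1,1}$-close to $x_*$ and satisfy $\dot x(t)\in\Omega(t)$ a.e.

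Put $\Gamma_*(t):=\{v\in\Omega(t):(x_*(t),v)\in G(t)\}$. A velocity $v\in\Gamma_*(t)$ is \emph{regular} if $(\alpha,0)\in N_{G(t)}(x_*(t),v)$ implies $\alpha=0$. By the Mordukhovich criterion \cite[Theorem 9.40]{rw}, this is the pseudo-Lipschitz property at that point.

Choose a measurable multifunction $V$ with
\[
\dot x_*(t)\in V(t)\subseteq\Gamma_*(t)\quad a.e.
\]
The basic choice is $V(t)=\{\dot x_*(t)\}$. The \emph{horizontal cone} $\cH(t)$ is the closed cone of all $\alpha$ for which there are $t_j\to t$ and $(\alpha_j,\beta_j)\in N_{G(t_j)}(x_j,v_j)$ with
\[
x_j\to x_*(t),\qquad d(v_j,V(t_j))\to0,\qquad(\alpha_j,\beta_j)\to(\alpha,0).
\]
A null set of times can be ignored by making $V$ empty on it.

\begin{thm}\label{main}
Let $x_*$ be a local minimum of $(P)$ relative to $\Omega$. Assume one of the following.
\begin{itemize}
\item[\rm(a)] $\cH(t)$ is pointed for every $t\in[t_0,t_1]$.
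\item[\rm(b)] There are $\kappa,\varepsilon>0$ such that
\[
(f+\kappa d_S)(x(t_0),x(t_1))+\kappa\|y-x\|_\infty\ge f(e_*)
\]
for every arc $x$ and measurable $y$ with $(y(t),\dot x(t))\in G(t)$ and $\dot x(t)\in\Omega(t)$ a.e.\ and $\|x-x_*\|_{W^{1,1}}+\|y-x\|_\infty\le\varepsilon$.
\end{itemize}
Then there exist $\lambda_0\in\{0,1\}$ and a function $p$ of bounded variation satisfying the nontriviality condition $(\lambda_0,p)\ne0$, the transversality condition
\begin{equation}\label{trans}
(p(t_0),-p(t_1))\in\lambda_0\partial f(e_*)+N_S(e_*),
\end{equation}
and the Euler adjoint inclusion: for some $\alpha\in L^1$, finite measure $\mu\ge0$ and Borel function $\gamma$,
\begin{gather}
dp=\alpha(t)\,dt+\gamma(t)\,d\mu,\qquad\gamma(t)\in\co(\cH(t)\cap\Sp)\quad\mu\mbox{-a.e.},\label{meas}\\
\alpha(t)\in\co\{\omega:(\omega,p(t))\in N_{G(t)}(x_*(t),\dot x_*(t))\}\quad a.e.\label{euler}
\end{gather}
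They also satisfy, for almost every $t$, the Weierstrass condition
\begin{equation}\label{weier}
\ip{p(t)}{v-\dot x_*(t)}\le0\quad\mbox{for all }v\in V(t)\mbox{ and all regular }v\in\Gamma_*(t).
\end{equation}
In case {\rm(b)}, $\lambda_0=1$.
\end{thm}

Suppose the normals satisfy Clarke's bounded slope condition $|\alpha|\le k|\beta|$. Then $\cH=\{0\}$, $\mu=0$ and all velocities are regular, so we recover the conditions of \cite{c05}. (An integrable $k(t)>0$ with $R(t)\ge\delta k(t)$ becomes constant after the change of time $ds=k\,dt$.) If a state constraint $x\in X$ is added, then $\cH(t)\subseteq N_X(x_*(t))$. As with state constraints, the conditions may degenerate when an end point is fixed at a time where $\cH\ne\{0\}$. Maximum conditions over regular velocities appear, for problems that are regular along the optimal process, in \cite{akp,i19}.

Enlarging $V$ strengthens (\ref{weier}) and allows more jumps in (\ref{meas}). This is the nonsmooth form of the family of principles described in \cite{dmi}, and the trade-off cannot be avoided.

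\begin{example}
Minimize $-x(1)$ on $[0,1]$ with $x(0)=0$ and $G=(\R\times\{0\})\cup((-\infty,0]\times\{1\})$. The only admissible arc is $x_*=0$. For $V=\{0\}$ the conditions force $p\equiv1$, so the inequality in (\ref{weier}) fails at the nonregular velocity $1$. For $V=\{0,1\}$ we have $\cH=[0,\infty)$, and the conditions hold with $p=0$ on $[0,1)$ and $p(1)=1$.
\end{example}

Two lemmas describe what pointedness provides. The first turns it into a one-sided bounded slope condition.

\begin{lemma}\label{slope}
Under {\rm(a)} there are $k,r_0>0$ and a smooth function $d(\cdot)$ such that
\begin{equation}\label{os}
|\alpha|+\ip{\alpha}{d(t)}\le k|\beta|
\end{equation}
for all normals $(\alpha,\beta)$ to $G(t)$ at points within distance $r_0$ of $\{x_*(t)\}\times V(t)$.
\end{lemma}
\begin{proof}
Fix $t$ and choose $d$ with $\ip{\alpha}{d}\le-2|\alpha|$ on $\cH(t)$. Suppose that for each $j$ the inequality with this $d$, $k=j$ and $r_0=1/j$ fails at some time within $1/j$ of $t$. Normalize the violating normals by $|\alpha_j|=1$. Then $\beta_j\to0$, and a cluster point $\alpha\in\cH(t)\cap\Sp$ satisfies $1+\ip{\alpha}{d}\ge0$, which is impossible. So (\ref{os}) holds near each time with a constant $d$. Since it is affine in $d$, a finite partition of unity finishes the proof.
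\end{proof}

The second lemma corrects approximate trajectories. The selections with $i\ge1$ will be used to keep other velocities available along the corrected arc.

\begin{lemma}\label{fil}
Let $d\in\R^n$, $k>0$, $K:=2(1+|d|+k)$, and let $I=[t',t'']$ have length at most $1/(2k)$. Let $z^i=(y^i,v^i)$, $0\le i\le m$, be measurable selections of $G$ on $I$. Let $x$ be an arc with $\dot x=v^0$ and $\|y^i-x\|_\infty\le s$ for all $i$. Suppose that, for almost every $t$, $|\alpha|+\ip{\alpha}{d}\le k|\beta|$ for all normals to $G(t)$ at points within distance $Ks$ of some $z^i(t)$. Then there are an arc $\tilde x$ and measurable selections $\tilde z^i=(\tilde x,\tilde v^i)$ of $G$ such that
\[
\dot{\tilde x}=\tilde v^0,\qquad\tilde x(t')=x(t')+2sd,\qquad\|\tilde z^i-z^i\|_\infty\le Ks.
\]
\end{lemma}
\begin{proof}
Fix $t$ and $i$. Put $\xi:=x(t)+sd-y^i(t)$ and $D:=\{\xi\}\times\bar B(0,ks)$. The elements of $D$ have norm at most $Ks/2$. Each normal in the hypothesis satisfies
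\[
\min_{b\in D}\ip{(\alpha,\beta)}{b}\le s(\ip{\alpha}{d}+|\alpha|-k|\beta|)\le0.
\]
We argue by proximal aiming \cite{clsw}. For $\tau\in[0,1]$ let $\Delta(\tau)$ be the distance between $z^i(t)+\tau D$ and $G(t)$, attained at points $z$ and $z'\in G(t)$. Then $|z'-z^i(t)|\le Ks$ and $z-z'\in N_{G(t)}(z')$. Choose $b\in D$ with $\ip{z-z'}{b}\le0$. The point $z+hb$ shows that $\Delta(\tau+h)^2\le\Delta(\tau)^2+(hKs)^2$. Since $\Delta(0)=0$, summing over finer and finer partitions gives $\Delta(1)=0$.

Hence there are measurable $v^i_1$ with $(x+sd,v^i_1)\in G$ and $|v^i_1-v^i|\le ks$ a.e. The arc $x_1(t):=x(t')+sd+\int_{t'}^tv^0_1$ is within $s/2$ of $x+sd$. The selections have moved by at most $Ks/2$, so the hypotheses hold again with $s/2$ in place of $s$. Iteration gives uniformly convergent sequences, whose limits have the required properties because $G(t)$ is closed.
\end{proof}

\section{Optimal control problems with implicit control systems}

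Let $(x_*,u_*)$ be admissible for $(P_{ICS})$, with $(u_*,\dot x_*)$ essentially bounded. Put $z_*:=(x_*,u_*,\dot x_*)$ and
\[
Z_R(t):=\{(u,v):(x_*(t),u,v)\in Z,\ |(u,v)-(u_*(t),\dot x_*(t))|<R(t)\}.
\]
Let $V(t)\subseteq Z_R(t)$ be a measurable multifunction with bounded graph which contains $(u_*(t),\dot x_*(t))$ a.e. In this section we put
\begin{align*}
C(t)&:=\{(x_*(t),u,v):(t,u,v)\in\operatorname{cl}\operatorname{gph}V\},\\
\cH(t)&:=\{\alpha:(\alpha,0,0)\in N_Z(z)\mbox{ for some }z\in C(t)\}.
\end{align*}
For the smallest $V$, the set $C(t)$ consists of the cluster points of $z_*$ at $t$. It equals $\{z_*(t)\}$ if $z_*$ is continuous.

We call the problem \emph{uniformly calm} at $(x_*,u_*)$ if $R$ is bounded and there are $\kappa,\varepsilon>0$ such that
\[
J(x,u)+\kappa d_S(x(t_0),x(t_1))+\kappa\|\Theta\|_\infty\ge J(x_*,u_*)
\]
whenever $\|\Theta\|_\infty\le\varepsilon$, $(x(t),u(t),\dot x(t))\in M_\varphi(\Theta(t))$ a.e., and (\ref{loc}) holds.

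\begin{thm}\label{ics}
Let $(x_*,u_*)$ be a local minimum of radius $R(\cdot)$ for $(P_{ICS})$ with $(u_*,\dot x_*)$ essentially bounded. Suppose that every $\cH(t)$ is pointed, or that the problem is uniformly calm. Then there exist $\lambda_0\in\{0,1\}$ and $p$ of bounded variation, with $(\lambda_0,p)\ne0$, which satisfy {\rm(\ref{trans})} and {\rm(\ref{meas})} with
\begin{equation}\label{euler2}
\alpha(t)\in\co\{\omega:(\omega,0,p(t))\in\lambda_0\partial F(z_*(t))+N_Z(z_*(t))\}\quad a.e.
\end{equation}
For almost every $t$, the Weierstrass condition
\begin{equation}\label{weier2}
\ip{p(t)}{v}-\lambda_0F(x_*(t),u,v)\le\ip{p(t)}{\dot x_*(t)}-\lambda_0F(z_*(t))
\end{equation}
holds for all $(u,v)\in V(t)$, and for all $(u,v)\in Z_R(t)$ such that $Z$ has no nonzero horizontal normal at $(x_*(t),u,v)$. In the uniformly calm case $\lambda_0=1$.
\end{thm}
\begin{proof}
Add states $x'$ and $x''$, zero at $t_0$ and free at $t_1$, subject to
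\[
(x,\dot x',\dot x)\in Z,\qquad\dot x''\ge F(x,\dot x',\dot x),
\]
and minimize $f+x''(t_1)$. This is a problem $(P)$. The given pair yields a local minimum relative to the open set defined by $|(\dot x',\dot x)-(u_*,\dot x_*)|<R$. Lift $V$ by setting $\dot x''=F$.

The constraint set is a cylinder over the epigraph of the restriction of $F$ to $Z$. By \cite[Theorem 8.9 and Corollary 10.9]{rw}, a normal $(\zeta,-\lambda_0)$ to this epigraph satisfies $\lambda_0\ge0$ and $\zeta\in\lambda_0\partial F+N_Z$. Hence the new horizontal cone lies in $\cH(t)\times\{0\}$, and points without nonzero horizontal normals give regular velocities.

If $(y,u,\dot x)\in Z$, then $(x,u,\dot x)\in M_\varphi(\Theta)$ with $\Theta=\varphi(y,u,\dot x)-\varphi(x,u,\dot x)$. As $\varphi$ and $F$ are Lipschitz on bounded sets, uniform calmness implies hypothesis (b). In both cases Theorem \ref{main} applies. The adjoint functions of $x'$ and $x''$ are constant, and they equal $0$ and $-\lambda_0$ by transversality. This gives the assertions.
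\end{proof}

The next result shows that the WBCQ in \cite[Theorem 4.1]{ly} can be replaced by the PCQ, at the price of the measure term.

\begin{corollary}\label{pcq}
Let $(x_*,u_*)$ be a local minimum of radius $R(\cdot)$ with $(u_*,\dot x_*)$ essentially bounded. Suppose that, for every $t$, the PCQ holds on $C(t)$ and $M_\varphi$ is calm at $(0,z)$ for all $z\in C(t)$. Then the conclusions of Theorem \ref{ics} hold, and $\cH(t)\subseteq\bigcup_{z\in C(t)}\cA(z)$.

If moreover $\varphi$ is $C^1$ and $K_\varphi,U$ are convex, there is an integrable $\lambda(t)\in N_{K_\varphi}(\varphi(z_*(t)))$ such that
\[
(\alpha(t),0,p(t))\in\lambda_0\partial^CF(z_*(t))+\nabla\varphi(z_*(t))^T\lambda(t)+\{0\}\times N_U(u_*(t))\times\{0\}\quad a.e.
\]
\end{corollary}
\begin{proof}
The inclusion follows from Proposition \ref{normal}, so $\cH(t)$ is pointed. Under the additional assumptions, Proposition \ref{normal} and \cite[Theorem 6.14]{rw} show that $N_Z(z_*(t))$ equals the convex cone $\nabla\varphi^TN_{K_\varphi}+\{0\}\times N_U\times\{0\}$. Thus (\ref{euler2}) gives $(\alpha,0,p)\in\lambda_0\partial^CF+N_Z$. By compactness, one constant in Proposition \ref{normal} serves for almost all $t$. So we can select $\lambda$ measurably with $|\lambda|\le c(|\alpha|+|p|+\lambda_0)$ for a constant $c$.
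\end{proof}

\section{Optimal control of DAEs}

We first consider the semi-explicit problem
\begin{eqnarray*}
(P_{seDAE})\qquad\min && \int_{t_0}^{t_1}F(x,y,u)\,dt+f(x(t_0),x(t_1))\\
s.t. && \dot x=\phi(x,y,u),\quad0=h(x,y,u),\quad u\in U\quad a.e.,\quad(x(t_0),x(t_1))\in S,
\end{eqnarray*}
where $F,\phi,h$ are $C^1$ and $U$ is closed and convex. We treat $(y,u)$ as the control, and the radius restricts only $(y,u)$. The sets $Z_R(t)$, $V(t)$ and $C(t)$ are defined as before, with the component $v=\phi$ omitted. Put
\[
H:=\ip{p}{\phi}-\ip{\lambda}{h}-\lambda_0F.
\]

\begin{thm}\label{sedae}
Let $(x_*,y_*,u_*)$ be a local minimum of radius $R(\cdot)$ for $(P_{seDAE})$ with $(y_*,u_*)$ essentially bounded. Suppose that for every $t$ there is $d\in\R^n$ such that, at all $(x,y,u)\in C(t)$,
\begin{equation}\label{int}
0\in\operatorname{int}\big(\nabla_xh\,d+\operatorname{range}\nabla_yh+\nabla_uh\,(U-u)\big).
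\end{equation}
Then there exist $\lambda_0\in\{0,1\}$ and $p$ of bounded variation, with $(\lambda_0,p)\ne0$, an integrable $\lambda$ and a finite measure $\mu\ge0$ satisfying {\rm(\ref{trans})} and, along the optimal process,
\[
dp=-\nabla_xH\,dt+\gamma\,d\mu,\qquad\nabla_yH=0,\quad\nabla_uH\in N_U(u_*)\quad a.e.
\]
Here $\gamma(t)$ is a convex combination of unit vectors $\nabla_xh^T\eta$, taken at points of $C(t)$, with
\begin{equation}\label{eta}
\nabla_yh^T\eta=0,\qquad-\nabla_uh^T\eta\in N_U(u).
\end{equation}
The Weierstrass condition {\rm(\ref{weier2})}, with $v=\phi$, holds on $V(t)$ and at all points of $Z_R(t)$ where {\rm(\ref{int})} holds with $d=0$. If $\phi,h$ are affine and $F$ is convex in $u$, then the strong maximum principle holds: for almost every $t$, $u_*(t)$ maximizes $H(x_*(t),y_*(t),\cdot)$ over $U$.
\end{thm}
\begin{proof}
Take $\varphi=(v-\phi,h)$. The proof of Theorem \ref{ics} is unchanged when the radius restricts only the control. The cone $\cA$ consists of the vectors $\nabla_xh^T\eta$ with $\eta$ as in (\ref{eta}). For such $\eta$, every element $b$ of the set in (\ref{int}) satisfies $\ip{\eta}{b}\ge\ip{\nabla_xh^T\eta}{d}$. Hence $\ip{\nabla_xh^T\eta}{d}<0$ if $\eta\ne0$. This gives the PCQ and the NNAMCQ, and therefore calmness. When $d=0$ it forces $\eta=0$, so there is no nonzero horizontal normal. Now apply Corollary \ref{pcq}. For the last assertion, note that $H$ is concave in $u$.
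\end{proof}

\begin{example}
Let $a$ be any $C^1$ function and consider
\[
\dot x_1=x_2,\ \dots,\ \dot x_n=y,\qquad0=x_1-a(x_2,\dots,x_n,y)-u,\qquad u\ge0.
\]
Condition (\ref{int}) holds everywhere with $d=(1,0,\dots,0)$. The index is $n+1$ if $a=0$, and in general it varies from point to point. The WBCQ fails wherever $u=0$ and $\nabla_ya=0$. System (\ref{intro}) is a special case.
\end{example}

We next return to $(P_{ICS})$ and suppose that $Z$ is convex. This covers $E\dot x=Ax+Bu$ for arbitrary rectangular matrices, with any closed convex constraints on $(x,u,\dot x)$. The cost and the set $S$ may be nonsmooth and nonconvex. Define
\[
Z_0:=Z,\qquad Z_{j+1}:=\{(x,u,v)\in Z_j:v\in L_j\},
\]
where $X_j$ is the projection of $Z_j$ on the state space and $L_j:=\operatorname{span}(X_j-X_j)$. The spaces $L_j$ decrease, and $L_{j+1}=L_j$ implies $Z_{j+2}=Z_{j+1}$. So the sequence is constant after at most $n+1$ steps. Denote the final objects by $\hat Z,\hat X,\hat L$, and put $\hat S:=S\cap(\operatorname{aff}\hat X)^2$.

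\begin{thm}\label{convex}
Let $Z$ be convex, and let $(x_*,u_*)$ be a local minimum of radius $R(\cdot)$ for $(P_{ICS})$ with $(u_*,\dot x_*)$ essentially bounded. Then, for every choice of $V$ in Section 4 with $Z$ replaced by $\hat Z$, the conclusions of Theorem \ref{ics} hold for the problem posed in the state space $\operatorname{aff}\hat X$ with the sets $\hat Z$ and $\hat S$. The adjoint function takes values in $\hat L$, and $\cH(t)=N_{\operatorname{cl}\hat X}(x_*(t))\cap\hat L$. If $R$ is bounded, $V$ can be chosen so that {\rm(\ref{weier2})} holds on all of $\hat Z_R(t)$.
\end{thm}
\begin{proof}
If a process lies in $Z_j$ a.e., its state stays in $\operatorname{aff}X_j$. Then $\dot x\in L_j$ a.e., so the process lies in $Z_{j+1}$. Thus the reduction does not change the admissible pairs. By convexity, $\alpha\in\hat L$ is a horizontal normal to $\hat Z$ at $(x,u,v)$ if and only if $\ip{\alpha}{x'-x}\le0$ for all $x'\in\hat X$. The set $\hat X$ contains a ball of $\operatorname{aff}\hat X$, say with center $x^\circ$ and radius $r$. Hence $\ip{\alpha}{x^\circ-x}\le-r|\alpha|$. So $\cH(t)$ is pointed and Theorem \ref{ics} applies.
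\end{proof}

\section{Discussion of constraint qualifications}

Pointedness is characterized by a stability property of trajectories. The following theorem is a dynamic counterpart of the Mordukhovich criterion.

\begin{thm}\label{crit}
Let $G\subseteq\R^n\times\R^n$ be closed, $\bar z\in G$ and $\cH:=\{\alpha:(\alpha,0)\in N_G(\bar z)\}$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\cH$ is pointed.
\item[\rm(ii)] There are $K,\delta>0$ with the following property. Let $0<T\le\delta$, let $x$ be an arc on $[0,T]$, and let $\zeta,\zeta'\in L^\infty$ satisfy $(x+\zeta,\dot x)\in G\cap B(\bar z,\delta)$ a.e.\ and $\|\zeta'-\zeta\|_\infty\le\delta$. Then there is an arc $x'$ with $(x'+\zeta',\dot x')\in G$ a.e.\ and
\[
\|x'-x\|_\infty+\|\dot x'-\dot x\|_\infty\le K\|\zeta'-\zeta\|_\infty.
\]
\end{itemize}
Moreover, $\cH=\{0\}$ if and only if {\rm(ii)} holds with the additional requirement $x'(0)=x(0)$.
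\end{thm}
\begin{proof}
Assume (i). The proof of Lemma \ref{slope} gives (\ref{os}) near $\bar z$ with a constant $d$, and $d=0$ is possible if $\cH=\{0\}$. To obtain (ii), apply Lemma \ref{fil} to the sets $G-(\zeta'(t),0)$, with $m=0$ and $y^0=x+\zeta-\zeta'$.

Assume (ii), and let $\alpha_1,\dots,\alpha_l\in\cH\cap\Sp$. Choose $\eta>0$ and $T\in(0,\delta]$ with $2\eta(K+1)+KT<1$. There are points $(y_i,v_i)\in G\cap B(\bar z,\delta)$ with Fr\'echet normals within $\eta$ of $(\alpha_i,0)$. Divide $[0,T]$ into $l$ intervals. On the $i$-th one put
\[
\dot x=v_i,\qquad\zeta=y_i-x,\qquad\zeta'=\zeta+s\alpha_i.
\]
Let $x'$ be given by (ii). On that interval, $(x'+\zeta',\dot x')\in G$ lies within $(K+1)s$ of $(y_i,v_i)$. For small $s>0$, the definition of a Fr\'echet normal yields
\[
\ip{\alpha_i}{x'(t)-x(t)}+s\le2\eta(K+1)s.
\]
Since $x'-x$ varies by at most $KTs$, we get $\ip{\alpha_i}{x'(0)-x(0)}<0$ for every $i$. Hence $0\notin\co\{\alpha_1,\dots,\alpha_l\}$, which proves (i). If $x'(0)=x(0)$ is required, the same inequality shows that $\cH\cap\Sp$ is empty.
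\end{proof}

The necessary conditions can fail for the smallest cone that is not pointed.

\begin{example}\label{line}
Minimize $\int_0^1u\dot x\,dt$ subject to $x(t)=0$ and $u(t)\in[-1,1]$, with $S=\R^2$. Every admissible pair is optimal, the NNAMCQ holds, and $\cH(t)=\R$. Take a control $u_*$ that is not a.e.\ equal to a function of bounded variation. Condition (\ref{euler2}) gives $p=\lambda_0u_*$ a.e., and (\ref{trans}) gives $p(0)=p(1)=0$. Hence $(\lambda_0,p)=0$. So pointwise calmness alone is not enough, and the reduction in Theorem \ref{convex} cannot be omitted.
\end{example}

Some systems with a line of horizontal normals are uniformly calm. The next class includes dry friction, scalar complementarity conditions, the singular equation $x_i=y_i^3$ and the index two equation $x_i=0$.

\begin{proposition}
Consider $\dot x=\phi(x,u)-y$ with $y_i\in A_i(x_i)$, where $\phi$ is globally Lipschitz and each $A_i$ is a maximal monotone operator on $\R$. Write it with $\varphi=(x_i,\phi_i-v_i)_{i\le n}$ and $K_\varphi=\prod_i\operatorname{gph}A_i$. Let $U$ be compact, $F=F(x,u)$ and $S=\{x_0\}\times\R^n$. If $(x_*,u_*)$ is a strong local minimum and $\dot x_*$ is essentially bounded, then the problem is uniformly calm for every bounded $R$.
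\end{proposition}
\begin{proof}
Let $(x,u)$ solve the system perturbed by $\Theta$, and put $s=\|\Theta\|_\infty$. Since $\dot x_*$ is bounded, $x_0$ lies in the domain of $\prod_iA_i$. By \cite[Theorem 3.6]{br} and a contraction argument, the unperturbed system has a solution $\tilde x$ starting at $x_0$ with the same control. Monotonicity gives
\[
\frac d{dt}(|\tilde x_i-x_i|-s)^+\le k_\phi|\tilde x-x|+s\quad a.e.,
\]
where $k_\phi$ is the Lipschitz constant of $\phi$. By Gronwall's lemma, $\|\tilde x-x\|_\infty\le c(s+|x(t_0)-x_0|)$. The assertion follows from $J(\tilde x,u)\ge J(x_*,u_*)$ and the local Lipschitz continuity of $F$ and $f$.
\end{proof}

\section*{Appendix: Proof of Theorem \ref{main}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

After a translation and an affine change of time, we may assume that $x_*=0$, $[t_0,t_1]=[0,1]$ and $f(0)=0$. We may also assume that $f$ is globally Lipschitz, with constant $k_f$.

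\medskip\noindent{\bf Step 1. Test velocities.}
There are bounded measurable functions $w_0=0,w_1,w_2,\dots$ and integers $l_i$ with the following properties for almost every $t$.
\begin{itemize}
\item $(0,w_i(t))\in G(t)$ and $B(w_i(t),1/l_i)\subseteq\Omega(t)$.
\item Either $w_i(t)\in V(t)$, or $|\alpha|\le l_i|\beta|$ for all normals to $G(t)$ at points of $B((0,w_i(t)),1/l_i)$.
\item The closure of $\{w_i(t):i\ge0\}$ contains $V(t)$ and all regular velocities.
\end{itemize}
Indeed, take dense sequences of selections of $V$ and of $\Gamma_*$. For each selection $w$ and each integer $l\ge1/\delta$, keep $w(t)$ where $|w(t)|\le l$ and the first two properties hold with $l$, and replace it by $0$ elsewhere. Since $N_{G(t)}$ has closed graph, each regular velocity has a neighborhood on which a bound $|\alpha|\le l|\beta|$ holds. This gives the third property.

In Steps 2--4 we fix $m\ge1$. Put $k_m:=\max_{i\le m}l_i$ and fix $0<r<\min\{1/m,1/k_m\}$. Define
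\[
\rho_0(t,z):=\min_{0\le i\le m}|z-(0,w_i(t))|,\qquad\rho_i(t,z):=|z-(0,w_i(t))|\quad(1\le i\le m).
\]
In case (a) take also $r\le r_0$. Then (\ref{os}) holds wherever $\rho_0\le r$, with some constant $k'$ in place of $k$. Choose a partition $0=\tau_0<\dots<\tau_N=1$ of mesh at most $1/(4k')$ such that $|d(t)-d(\tau_l)|\le1/2$ on $[\tau_l,\tau_{l+1}]$. On this interval,
\begin{equation}\label{piece}
|\alpha|+\ip{\alpha}{2d(\tau_l)}\le2k'|\beta|\quad\mbox{wherever }\rho_0\le r.
\end{equation}
In case (b) take $N=1$.

\medskip\noindent{\bf Step 2. An exact penalty.}
A \emph{configuration} is a tuple $q=(a_0,\dots,a_{N-1},\sigma,s,z^0,\dots,z^m)$. Here $a_l\in\R^n$, $\sigma,s\ge0$, and $z^i=(y^i,v^i)$ is a measurable selection of $G$ with $\rho_i(t,z^i(t))\le r$ a.e. Configurations form a complete metric space under the norm $\sum|a_l|+|\sigma|+|s|+\sum\|z^i\|_1$. We associate with $q$ the piecewise absolutely continuous function and the vector
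\[
x(t):=\sum_{l<N,\ \tau_l\le t}a_l+\int_0^tv^0,\qquad c(q):=(x(0),x(1),a_1,\dots,a_{N-1}).
\]
Call $q$ \emph{consistent} if
\[
|y^i(t)-x(t)|\le s,\qquad\rho_i(t,z^i(t))\le\sigma\qquad\mbox{a.e., for all }i,
\]
and \emph{exact} if moreover $s=0$. Both classes are closed. Let $q_*$ be the exact configuration with $z^i=(0,w_i)$ and all other entries zero.

Fix a small $\varepsilon\in(0,r/8)$. For $c=(e,a_1,\dots,a_{N-1})$ with $e\in\R^{2n}$, put
\[
\psi(c):=\begin{cases}\max\{f(e)+\varepsilon^2,\ d_S(e),\ \sum_{l\ge1}|a_l|\}&\mbox{in case (a)},\\ f(e)+\kappa d_S(e)&\mbox{in case (b)}.\end{cases}
\]
We claim that there are an exact $\bar q$ with $\|\bar q-q_*\|\le\varepsilon$, a constant $\kappa$ and $\eta\in(0,\varepsilon)$ such that
\begin{equation}\label{pen}
\psi(c(q))+\kappa s+\varepsilon\|q-\bar q\|\ge\psi(c(\bar q))\quad\mbox{for consistent $q$ with }\|q-\bar q\|\le2\eta.
\end{equation}
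In case (b) this is the hypothesis, with $\bar q=q_*$ and the given $\kappa$.

In case (a), $\psi\ge0$ and $\psi(c(q_*))=\varepsilon^2$. Ekeland's principle gives an exact $\bar q$ within $\varepsilon$ of $q_*$ which minimizes $\psi(c(q))+\varepsilon\|q-\bar q\|$ over the exact configurations. We have $\psi(c(\bar q))>0$, since otherwise $\bar q$ would define an admissible arc contradicting local optimality. Now let $q$ be consistent and near $\bar q$. By (\ref{piece}), Lemma \ref{fil} applies on each $[\tau_l,\tau_{l+1}]$. After changing the $a_l$ and $\sigma$ by $O(s)$, it yields an exact configuration at distance $O(s)$ from $q$. Since $\psi\circ c$ is Lipschitz, (\ref{pen}) follows.

\medskip\noindent{\bf Step 3. Passage to integral penalties.}
Let $\chi(\tau):=(\tau^+)^2/(r/2-\tau)$ for $\tau<r/2$, and $\chi(\tau):=+\infty$ otherwise. This barrier is convex, nondecreasing, and $C^1$ where finite. Let $\psi_j(c):=\min_{c'}\{\psi(c')+j|c-c'|^2\}$. Then $\psi_j\le\psi$ and $\psi_j\to\psi$ uniformly. On the ball $\|q-\bar q\|\le\eta$ define
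\begin{align*}
\Pi(q)&:=\sum_{i=0}^m\int_0^1\Big[\big((|y^i-x|-s)^+\big)^2+\chi\big(\rho_i(t,z^i)-\sigma\big)\Big]dt,\\
J_j(q)&:=\psi_j(c(q))+\kappa s+2\varepsilon\|q-\bar q\|+j\Pi(q).
\end{align*}
The function $J_j$ is lower semicontinuous and bounded below. By Ekeland's principle there is $q_j$ which minimizes $J_j+\varepsilon\|\cdot-q_j\|$ and satisfies $J_j(q_j)\le J_j(\bar q)\le\psi(c(\bar q))$. In particular $\Pi(q_j)\to0$. We claim that, along a subsequence,
\begin{equation}\label{conv}
q_j\to\bar q,\qquad j\Pi(q_j)\to0.
\end{equation}

The selections are uniformly bounded. So we may assume that $x_j\to x_\infty$ uniformly, $s_j\to s_\infty$, $\sigma_j\to\sigma_\infty$, and
\[
\omega_j(t):=\max_i\max\{|y^i_j-x_j|-s_j,\ \rho_i(t,z^i_j)-\sigma_j,\ 0\}\to0\quad a.e.
\]
For almost every $t$, the set
\[
\{z=(y,v)\in G(t):|y-x_\infty(t)|\le s_\infty,\ \rho_i(t,z)\le\sigma_\infty\}
\]
contains the cluster points of $z^i_j(t)$. Hence it has a measurable selection $\hat z^i$. Choose $h_j\to0$ so slowly that
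\[
h_j\ge\|x_j-x_\infty\|_\infty+|s_j-s_\infty|+|\sigma_j-\sigma_\infty|
\]
and the measure of $\{\omega_j>h_j\}$ tends to zero. On that set replace every $z^i_j$ by $\hat z^i$. Increase $\sigma_j$ by $h_j$, and increase $s_j$ by $h_j$ plus the $L^1$ norm of the change in $v^0_j$. The result is a consistent configuration at distance $o(1)$ from $q_j$. Applying (\ref{pen}) to it gives
\[
\psi(c(\bar q))\ge J_j(q_j)\ge\psi(c(\bar q))+\varepsilon\|q_j-\bar q\|+j\Pi(q_j)-o(1),
\]
which proves (\ref{conv}).

\medskip\noindent{\bf Step 4. Approximate multipliers.}
Fix a large $j$ and write $q=q_j$. Let $\hat c$ attain the minimum defining $\psi_j(c(q))$. By (\ref{conv}) we may assume that $\|q-\bar q\|<\eta$, $j\Pi(q)\le\varepsilon$, $|\hat c-c(\bar q)|\le\varepsilon$ and, in case (a), $\psi(\hat c)>0$. Then $\|q-q_*\|\le2\varepsilon$, and $q$ is a local minimizer of
\begin{equation}\label{aux}
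q'\mapsto j|c(q')-\hat c|^2+\kappa s'+j\Pi(q')+3\varepsilon\|q'-q\|.
\end{equation}
Moreover $(\zeta_0,\zeta_1,\nu_1,\dots,\nu_{N-1}):=2j(c(q)-\hat c)\in\partial\psi(\hat c)$. The function $g(\xi):=j((|\xi|-s)^+)^2$ has a Lipschitz gradient. Define
\[
\hat\alpha^i:=\nabla g(x-y^i),\qquad p(t):=-\zeta_1-\int_t^1\sum_{i=0}^m\hat\alpha^i.
\]
In (\ref{aux}), vary the $a_l$, increase $s$, and increase $\sigma$, using monotone convergence for the last variation. We obtain
\begin{gather}
|p(0)-\zeta_0|\le3\varepsilon,\qquad|p(\tau_l)-\nu_l|\le3\varepsilon\quad(1\le l<N),\label{ends}\\
\sum_i\|\hat\alpha^i\|_1\le\kappa+3\varepsilon,\qquad\sum_i\int_0^1j\chi'(\rho_i(t,z^i)-\sigma)\,dt\le3\varepsilon.\label{small}
\end{gather}
The last estimate is the reason for making $\sigma$ a variable: the barrier will contribute nothing in the limit.

Put $p^0:=p$ and $p^i:=0$ for $i\ge1$. For almost every $t$, the point $z^i(t)$ minimizes
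\begin{equation}\label{pw}
z=(y,v)\mapsto g(x(t)-y)-\ip{p^i(t)}{v}+j\chi(\rho_i(t,z)-\sigma)+3\varepsilon|z-z^i(t)|
\end{equation}
over $G(t)$. Otherwise a measurable selection would lower (\ref{pw}) by some $b>0$ on a set of positive measure. That selection satisfies $\rho_i<\sigma+r/2<r$. Using it on a subset of small measure $h$ changes (\ref{aux}) by at most $-bh+O(h^2)$, a contradiction.

The function (\ref{pw}) is Lipschitz near $z^i(t)$. So there are measurable $(\alpha^i,\beta^i)\in N_{G(t)}(z^i(t))$ with
\begin{equation}\label{nor}
|(\alpha^i,\beta^i)-(\hat\alpha^i,p^i)|\le3\varepsilon+j\chi'(\rho_i(t,z^i)-\sigma).
\end{equation}
Call a function \emph{small} if its $L^1$ norm is at most $C_m\varepsilon(1+\|p\|_\infty)$, with $C_m$ independent of $\varepsilon$. By (\ref{small}), the right side of (\ref{nor}) is small.

For $i\ge1$, compare $z^0(t)$ with $z^i(t)$ in the function (\ref{pw}) of index $0$. Since $\rho_0\le\rho_i$,
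\[
\ip{p}{v^i-v^0}\le g(x-y^i)+j\chi(\rho_i(t,z^i)-\sigma)+3\varepsilon|z^i-z^0|.
\]
As $j\Pi(q)\le\varepsilon$ and $\|q-q_*\|\le2\varepsilon$, the function $\ip{p}{w_i}^+$ is small.

Consider the times at which $z^i(t)$ is farther than $r$ from $\{0\}\times V(t)$. By Step 1, $|\alpha^i|\le k_m|\beta^i|$ at these times. For $i\ge1$, $\beta^i$ is small. For $i=0$ these times have measure at most $2\varepsilon/r$, because $0\in V(t)$ and $\|z^0\|_1\le2\varepsilon$. In both cases, replacing $(z^i,\alpha^i,\beta^i)$ by zero at these times changes $(\alpha^i,\beta^i)$ by a small function. We make this replacement.

It remains to normalize. Let $\hat e$ be the end point component of $\hat c$. In case (a), the rule for the subdifferential of a maximum gives $\lambda,\theta_1,\theta_2\ge0$ with sum $1$, vanishing for inactive terms, such that
\[
(\zeta_0,\zeta_1)\in\lambda\partial f(\hat e)+\theta_1\partial d_S(\hat e),\qquad\max_l|\nu_l|=\theta_2.
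\]
The equality uses $\psi(\hat c)>0$; if $N=1$, then $\theta_2=0$. For the same reason $\partial d_S(\hat e)\subseteq\Sp$ if $\theta_1>0$. By (\ref{ends}),
\[
1\le(1+k_f)\lambda+3\|p\|_\infty+6\varepsilon.
\]
In case (b), $(\zeta_0,\zeta_1)\in\partial f(\hat e)+\kappa\partial d_S(\hat e)$ and we put $\lambda=1$. In this case (\ref{small}) bounds $\|p\|_\infty$ independently of $m$ and $\varepsilon$.

Divide all multipliers by $\lambda+\|p\|_\infty$, which is bounded away from zero, and take $\varepsilon$ small depending on $m$. We obtain $\lambda_m\ge0$, an arc $p_m$ with $\lambda_m+\|p_m\|_\infty=1$, and normals $(\alpha^i_m,\beta^i_m)\in N_{G(t)}(z^i_m(t))$ for $0\le i\le m$. The points $z^i_m(t)$ lie within $1/m$ of $\{0\}\times V(t)$, and
\begin{equation}\label{approx}
\|z^0_m\|_1+\Big\|\dot p_m-\sum_{i=0}^m\alpha^i_m\Big\|_1+\|\beta^0_m-p_m\|_1+\sum_{i=1}^m\big(\|\beta^i_m\|_1+\|\ip{p_m}{w_i}^+\|_1\big)\le\frac1m.
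\end{equation}
Also, $(p_m(0),-p_m(1))$ is within $1/m$ of $\lambda_m\partial f(e_m)+N_S(e'_m)$, where $|e_m|,|e'_m|\le1/m$. In case (b), $\lambda_m$ is bounded away from zero and $\sum_i\|\alpha^i_m\|_1$ is bounded.

\medskip\noindent{\bf Step 5. Compactness and nontriviality.}
In case (a), all these normals satisfy (\ref{os}), with $d(\cdot)$ and $k$ independent of $m$. Sum (\ref{os}) over $i$, use (\ref{approx}), and integrate $\ip{\dot p_m}{d}$ by parts. This gives, with $C$ independent of $m$,
\begin{equation}\label{bv}
\sum_i\|\alpha^i_m\|_1\le C\big(|p_m(0)|+|p_m(1)|+\|p_m\|_1+1/m\big).
\end{equation}
Thus in both cases $\sum_i\|\alpha^i_m\|_1$ and $\|\dot p_m\|_1$ are bounded.

Pass to a subsequence along which $\lambda_m\to\lambda_0$, $p_m(0)$ converges and $\dot p_m\,dt$ converges weak$^*$. The last two limits define a function $p$ of bounded variation, and $p_m(t)\to p(t)$ for $t=0$, for $t=1$ and for almost all $t$. The transversality condition follows. By (\ref{approx}), $\ip{p}{w_i}\le0$ a.e.\ for every $i$, which gives (\ref{weier}) by Step 1.

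In case (b), $\lambda_0>0$. In case (a), if $p=0$, then (\ref{bv}) and (\ref{approx}) give $\|p_m\|_\infty\to0$, so $\lambda_0=1$. Hence $(\lambda_0,p)\ne0$.

\medskip\noindent{\bf Step 6. The Euler inclusion.}
We use two standard facts about bounded sequences in $L^1$; see \cite[Chapter 6]{pe}. First, a subsequence becomes uniformly integrable when its terms are set to zero on suitable sets whose measures tend to zero. Second, the weak limit of a uniformly integrable sequence is, for almost every $t$, the barycenter of a probability measure carried by the cluster points of the sequence at $t$. In finite dimensions, such a barycenter lies in the convex hull of any closed set carrying the measure.

Accordingly, along a subsequence there are sets $E_m$ with summable measures such that $\alpha^0_m1_{[0,1]\setminus E_m}$ converges weakly in $L^1$ to some $\alpha$. By (\ref{approx}) we may also assume that $z^0_m\to0$ and $\beta^0_m\to p$ a.e. For almost every $t$, all cluster points of $\alpha^0_m(t)$ lie in the closed set $\{\omega:(\omega,p(t))\in N_{G(t)}(0,0)\}$, and $t\notin E_m$ for large $m$. This proves (\ref{euler}).

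The remaining normals are $n^0_m:=(\alpha^0_m,\beta^0_m)1_{E_m}$ and $n^i_m:=(\alpha^i_m,\beta^i_m)$ for $i\ge1$. Define nonnegative measures $\pi_m$ on the product of $[0,1]$ and the unit sphere of $\R^{2n}$ by
\[
\int\Phi\,d\pi_m:=\sum_{i=0}^m\int_{\{n^i_m\ne0\}}\Phi\Big(t,\frac{n^i_m(t)}{|n^i_m(t)|}\Big)|n^i_m(t)|\,dt.
\]
Their masses are bounded, so a subsequence converges weak$^*$ to some $\pi$. Write the points of the product as $(t,\omega,\beta)$. By (\ref{approx}), $\int|\beta|\,d\pi_m\to0$, so $\beta=0$ on the support of $\pi$. Every point of this support is a limit of points $(t'_m,n_m)$, where $n_m$ is a unit normal to $G(t'_m)$ at a point within $1/m$ of $\{0\}\times V(t'_m)$. Hence $\omega\in\cH(t)\cap\Sp$ on the support.

Let $\mu$ be the marginal of $\pi$ on $[0,1]$, disintegrate $\pi$ into probability measures $\pi_t$, and put $\gamma(t):=\int\omega\,d\pi_t$. Then $\gamma(t)\in\co(\cH(t)\cap\Sp)$ for $\mu$-almost every $t$. Passing to the limit in (\ref{approx}) gives $dp=\alpha\,dt+\gamma\,d\mu$. Finally, if $\lambda_0>0$, divide $\lambda_0,p,\alpha,\mu$ by $\lambda_0$. \qed

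\end{document}
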